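# A short proof of the rate of convergence of feasible descent methods under a Hölder error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Luo's theorem on feasible descent methods. The objective is bounded below and has a Lipschitz gradient on a closed convex set. A local error bound with exponent $1/\gamma$ holds, and the isocost surfaces are properly separated. The proof evaluates one inequality at two points and then solves a scalar recurrence. It gives linear convergence for $\gamma=1$ and the rate $O(k^{-1/(\gamma-1)})$ for the function values when $\gamma>1$. For $1<\gamma\le2$ this implies the rate $k^{1-\gamma}$ printed in the original theorem. A planar example shows that the printed rate is false for every $\gamma>2$, and that the rate proved here is best possible for every $\gamma\ge2$.

## 1. Introduction

An error bound estimates the distance to a solution set by a computable residual. Such estimates can replace strong convexity in the analysis of iterative methods, and so give rates of convergence for degenerate and nonconvex problems. The approach was developed by Luo and Tseng [14] and is surveyed by Pang [15].

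We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,$$

where $X\subseteq\Re^n$ is closed and convex. With $[\cdot]_X^+$ denoting projection onto $X$, the residual and the set of stationary points are

$$R(x)=\|x-[x-\nabla f(x)]_X^+\|,\qquad S=\{x: R(x)=0\}.$$

The main theorem of Luo [13, Theorem 5] gives rates for a broad class of descent methods. Its hypotheses are a local error bound $\operatorname{dist}(x,S)\le\tau R(x)^{1/\gamma}$ and a separation property of $S$. The other error bound results of [13] serve to verify the first hypothesis for particular problems, and they are neither used nor reproved here.

We prove this theorem under its original hypotheses. The projection that defines an iterate gives an inequality valid at every point of $X$. At one point this inequality bounds the residual, and at another it bounds the gap in function value. The resulting recurrence is solved in a few lines. The only tools are the variational characterization of the projection and the mean value theorem.

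One exponent in the original statement needs correction. For $\gamma>1$, Theorem 5 of [13] announces the rate $k^{1-\gamma}$, although the result it invokes, Theorem 4 of [13], states $k^{-1/(\gamma-1)}$. We prove the latter rate. It is at least as strong as the printed one when $\gamma\le2$. When $\gamma>2$, we show that the printed rate is false and that the corrected one cannot be improved.

Section 2 reviews the earlier proofs and gives the new one. Section 3 contains the example, which is independent of the proof. Section 4 offers some closing remarks.

## 2. Rate of convergence of feasible descent methods

All the proofs we know, including ours, follow the outline of Luo and Tseng [14]. They bound the distance to $S$ and the gap in function value by the step length, and then use sufficient descent. The proofs in [13,14] estimate the residual at the start of a step, by means of a monotonicity lemma of Gafni and Bertsekas [10], and estimate the function value at its end.

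The shortest later route known to us passes through the Kurdyka–Łojasiewicz (KL) inequality and has three parts.

- The algorithm is shown to satisfy the relative error condition of Attouch, Bolte and Svaiter [4].
- The error bound is converted into a KL inequality, as in Li and Pong [11] and Drusvyatskiy, Ioffe and Lewis [7, Proposition 3.8]. See [12] for a Hölder version.
- A rate theorem for KL functions is applied [3,5,9].

Here the KL exponent would be $\gamma/2$. The rate theorems are stated for exponents below $1$ and for sequences with a cluster point, so as stated they cover only part of Luo's theorem. For linear rates, Atenas, Sagastizábal, Silva and Solodov [2] give a general analysis based on a subdifferential error bound, which includes feasible descent methods.

We borrow from these works. Inequality (9) below is the relative error condition of [4] in variational form. The comparison of the residual with a subgradient is known from [8,11]. The upper estimate in (11) is of the kind used in [7,11], and the use of the separation assumption is that of [14]. Our contribution to the proof is the arrangement, which makes the intermediate theorems unnecessary, together with a shorter treatment of the recurrence.

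### 2.1. A scalar recurrence

**Lemma 1.** *Let $\gamma\ge1$ and $C>0$, and let the numbers $r_k\ge0$ satisfy*

$$r_k^\gamma\le C(r_{k-1}-r_k)\qquad\text{for all large }k. \tag{1}$$

*If $\gamma=1$, then $r_k\le\frac{C}{C+1}r_{k-1}$ for all large $k$. If $\gamma>1$, then $r_k=O(k^{-1/(\gamma-1)})$.*

*Proof.* The first claim is (1) rearranged. For the second, put $p=1/(\gamma-1)$ and $t_k=k^pr_k$. If $k$ is large and $t_k>t_{k-1}$, then $r_k>0$ and $r_{k-1}<(1-1/k)^{-p}r_k$. Dividing (1) by $r_k$ gives

$$r_k^{\gamma-1}\le C\big((1-1/k)^{-p}-1\big)\le M/k,$$

with $M$ independent of $k$. This says that $t_k\le M^p$. Hence $t_k\le\max\{t_{k-1},M^p\}$ for all large $k$, and $\{t_k\}$ is bounded. □

This argument is a variant of the familiar induction against a multiple of $k^{-p}$ (cf. [6] and [13, Theorem 4]). It applies to (1) as it stands. In [13], the recurrence is first converted into an explicit one. In [5,9], separate estimates are made according to the size of $r_{k-1}/r_k$ and then summed.

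### 2.2. The class of algorithms

The setting is that of [13,14]. The set $X$ is nonempty, closed and convex, and $f:\Re^n\to\Re$ is continuously differentiable with

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\forall x,y\in X. \tag{2}$$

We assume that $\inf_Xf>-\infty$ and that the closed set $S$ is nonempty. A *feasible descent sequence* is a sequence satisfying

$$x^{k+1}=[x^k-\alpha^k\nabla f(x^k)+e^k]_X^+,\qquad \alpha^k>0,\qquad\liminf_k\alpha^k>0, \tag{3}$$

and, for some $\kappa_1,\kappa_2>0$ and all $k\ge1$,

$$\|e^k\|\le\kappa_1\|x^{k+1}-x^k\|,\qquad f(x^k)-f(x^{k+1})\ge\kappa_2\|x^{k+1}-x^k\|^2. \tag{4}$$

Gradient projection, proximal minimization, extragradient, coordinate descent and matrix splitting methods fit this description under the conditions given in [14].

We need only one property of the projection:

$$\langle q-[q]_X^+,\;z-[q]_X^+\rangle\le0\qquad\forall q\in\Re^n,\ z\in X. \tag{5}$$

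In particular, taking $q=y-\nabla f(y)$ gives

$$\langle\nabla f(y),z-y\rangle\ge0\qquad\forall y\in S,\ z\in X. \tag{6}$$

### 2.3. Analysis of the iterates

The two hypotheses of [13] are as follows.

**Assumption 1 (Local error bound).** *To each level $\eta\ge\inf_Xf$ there correspond $\gamma,\delta,\tau>0$ such that*

$$\operatorname{dist}(x,S)\le\tau R(x)^{1/\gamma}\qquad\text{whenever }x\in X,\ f(x)\le\eta,\ R(x)\le\delta. \tag{7}$$

**Assumption 2 (Proper separation of isocost surfaces).** *For some $\epsilon>0$, any two points of $S$ at distance less than $\epsilon$ have the same value of $f$.*

Below, $\gamma$ is the exponent for a level $\eta\ge f(x^1)$. We may suppose that $\gamma\ge1$, since a smaller exponent can be replaced by $1$ once $\delta\le1$.

**Theorem 1.** *In the setting of Sect. 2.2, suppose that Assumptions 1 and 2 hold, and let $\{x^k\}$ satisfy (3)–(4). Then $\{f(x^k)\}$ converges to a value $v$ taken by $f$ on $S$, and the following hold.*

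(a) *If $\gamma=1$, then $f(x^k)\to v$ at least Q-linearly, and $\{x^k\}$ converges at least R-linearly to a point of $S$.*

(b) *If $\gamma>1$, then*

$$f(x^k)-v=O\big(k^{-1/(\gamma-1)}\big),\qquad\operatorname{dist}(x^k,S)=O\big(k^{-1/(2\gamma(\gamma-1))}\big).$$

*Proof.* By (4), the values $f(x^k)$, $k\ge1$, decrease to a finite limit $v$. Put

$$r_k=f(x^k)-v,\qquad s_k=\|x^k-x^{k-1}\|,\qquad d_k=\operatorname{dist}(x^k,S).$$

Throughout the proof $k$ is large. By (4),

$$\kappa_2s_k^2\le r_{k-1}-r_k, \tag{8}$$

so $s_k\to0$. Applying (5) to the projection that defines $x^k$, we get for every $z\in X$

$$\alpha^{k-1}\langle\nabla f(x^{k-1}),x^k-z\rangle\le\langle x^{k-1}-x^k+e^{k-1},x^k-z\rangle\le(1+\kappa_1)s_k\|x^k-z\|.$$

With (2) and $K=L+(1+\kappa_1)/\inf_j\alpha^j$, this gives

$$\langle\nabla f(x^k),x^k-z\rangle\le Ks_k\|x^k-z\|\qquad\forall z\in X. \tag{9}$$

We use (9) at two points.

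First take $z=[x^k-\nabla f(x^k)]_X^+$. By (5), the left side of (9) is at least $\|x^k-z\|^2$. Thus $R(x^k)\le Ks_k$, and (7) yields

$$d_k\le\tau(Ks_k)^{1/\gamma}. \tag{10}$$

Next take $z=y^k$, a point of $S$ nearest to $x^k$. By the mean value theorem and (2), the difference $f(x^k)-f(y^k)$ is within $Ld_k^2$ of each of the numbers

$$\langle\nabla f(y^k),x^k-y^k\rangle\quad\text{and}\quad\langle\nabla f(x^k),x^k-y^k\rangle.$$

The first is nonnegative by (6), and the second is at most $Ks_kd_k$ by (9). Using (10) and $s_k\le s_k^{1/\gamma}$, we obtain

$$|f(x^k)-f(y^k)|\le Ks_kd_k+Ld_k^2=O\big(s_k^{2/\gamma}\big). \tag{11}$$

Since $\|y^k-y^{k-1}\|\le d_k+s_k+d_{k-1}\to0$, Assumption 2 makes $f(y^k)$ eventually constant, and by (11) the constant is $v$. So (11) reads $r_k^\gamma=O(s_k^2)$, and (8) turns this into (1).

Lemma 1 now gives both rates for $r_k$. Moreover, $s_k=O(r_{k-1}^{1/2})$ by (8). If $\gamma=1$, the steps are therefore bounded by a convergent geometric sequence. Hence $\{x^k\}$ converges R-linearly, and its limit lies in $S$ because $d_k\to0$. If $\gamma>1$, then (10) gives $d_k=O(r_{k-1}^{1/(2\gamma)})$, which completes (b). □

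The saving over [13] comes from making every estimate at the end point $x^k$ of the step. The single inequality (9) then replaces both the lemma of [10] and the separate estimate of the function value. The two-sided bound (11) identifies the limit $v$ and produces the recurrence at the same time. In comparison with the KL route, the proof needs no subdifferential calculus, no localization at a cluster point and no finite-length theorem.

If $1<\gamma\le2$, then $1/(\gamma-1)\ge\gamma-1$. In this range, part (b) therefore contains the rate $k^{1-\gamma}$ of [13, Theorem 5]. It also contains the distance estimate $k^{(1-\gamma)/(2\gamma)}$ that is deduced from that rate in the proof given there.

## 3. Sharpness of the rate

It remains to account for the printed rate when $\gamma>2$. In the next example the iterates follow a curve on which $f$ is almost stationary. The idea is in the spirit of the "Mexican hat" examples of nonconvergence (see [1]).

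**Theorem 2.** *For every $\gamma\ge2$ there is a problem in $\Re^2$, in the setting of Sect. 2.2, that satisfies Assumption 1 with exponent $\gamma$ and Assumption 2, and has a sequence satisfying (3)–(4) with*

$$f(x^k)=\tfrac14(k+1)^{-1/(\gamma-1)},\qquad\|x^k\|\to\infty.$$

*In particular, the rate for the function values in Theorem 1(b) is attained. If $\gamma>2$, these values do not converge at the rate $O(k^{1-\gamma})$.*

*Proof.* For $u\ge0$, let $h$ solve $h'=-h^{\gamma-1}$ with $h(0)=1$. Explicitly, $h(u)=e^{-u}$ if $\gamma=2$, and $h(u)=(1+(\gamma-2)u)^{-1/(\gamma-2)}$ otherwise. On $[0,\infty)$, the function $h$ decreases from $1$ to $0$ and has bounded first and second derivatives. Extend it to a $C^1$ function by $h(u)=1-u$ for $u<0$. With $t_+=\max\{t,0\}$, define

$$F(a,w)=\tfrac12w^2-(w-\tfrac a2)_+^2+(w-a)_+^2,$$

$$f(u,w)=F(h(u),w),\qquad X=[0,\infty)\times[0,1].$$

For $a>0$ and $w\ge0$, the partial derivatives of $F$ are

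$$F_w=\min\{w,|w-a|\},\qquad F_a=\begin{cases}0,&w\le a/2,\\ a/2-|w-a|,&w\ge a/2.\end{cases}$$

On $X$ we have $\nabla f=(-a^{\gamma-1}F_a,\,F_w)$, where $a=h(u)$. Each component is a product of bounded Lipschitz functions, so (2) holds. Both $f$ and $\nabla f$ vanish on $[0,\infty)\times\{0\}$. Since $F_w\ge0$, it follows that $f\ge0$ on $X$.

We now check the two assumptions. The projection onto $X$ acts coordinatewise. Since $0\le F_w\le w$, we have $R(u,w)\ge F_w$ on $X$. If $|w-a|\ge w/4$, this gives

$$R(u,w)\ge w/4\ge w^\gamma/4.$$

Otherwise $3w/4<a<5w/4$, so $w>a/2$ and $F_a>3w/8-w/4=w/8$. Then $\partial f/\partial u<0$, so the projection does not affect the first coordinate, and

$$R(u,w)\ge a^{\gamma-1}F_a\ge\tfrac18\big(\tfrac34\big)^{\gamma-1}w^\gamma.$$

Consequently $S=[0,\infty)\times\{0\}$ and $\operatorname{dist}((u,w),S)=w$, and the error bound holds on all of $X$ with exponent $\gamma$. Assumption 2 holds because $f=0$ on $S$.

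To construct the sequence, let $a_k=(k+1)^{-1/(2\gamma-2)}$, define $u_k\ge0$ by $h(u_k)=a_k$, and put $x^k=(u_k,a_k)\in X$. Then $u_k$ increases to infinity, and

$$f(x^k)=a_k^2/4,\qquad\nabla f(x^k)=(-a_k^\gamma/2,\;0).$$

With the choices

$$\alpha^k=2(u_{k+1}-u_k)/a_k^\gamma,\qquad e^k=(0,\;a_{k+1}-a_k),$$

the update formula in (3) holds and $\|e^k\|\le\|x^{k+1}-x^k\|$.

Write $\asymp$ when the ratio of two quantities stays between positive constants independent of $k$. We have $a_{k+1}\asymp a_k$ and

$$a_k-a_{k+1}\asymp a_k/(k+1)=a_k^{2\gamma-1}.$$

The mean value theorem for $h$ gives

$$u_{k+1}-u_k\asymp(a_k-a_{k+1})/a_k^{\gamma-1}\asymp a_k^\gamma.$$

Therefore $\alpha^k\asymp1$. Since $a_k^{2\gamma-1}\le a_k^\gamma$, we also obtain

$$\|x^{k+1}-x^k\|^2\asymp a_k^{2\gamma}\asymp a_k^2-a_{k+1}^2=4\big(f(x^k)-f(x^{k+1})\big).$$

This verifies (3)–(4). The last assertion of the theorem follows because $1/(\gamma-1)<\gamma-1$ for $\gamma>2$. □

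The example also bears on a question left open in [13]: must the iterates converge when $\gamma>1$? Under the hypotheses of Theorem 1, they must if $\gamma<2$. Indeed, (8) and the Cauchy–Schwarz inequality give

$$\sum_{k=N+1}^{2N}s_k\le(Nr_N/\kappa_2)^{1/2}=O\big(N^{-(2-\gamma)/(2\gamma-2)}\big),$$

and these bounds are summable over $N=2^j$. This agrees with what KL theory gives for the exponent $\gamma/2<1$. By Theorem 2, the iterates need not converge if $\gamma\ge2$.

## 4. Concluding remarks

Luo's rate theorem follows from inequality (9), evaluated at a projected gradient point and at a nearest stationary point, together with Lemma 1. The proof treats all $\gamma\ge1$ at once and does not require bounded iterates. It establishes the printed statement for $\gamma\le2$. For $\gamma>2$, where that statement fails, it gives the best rate for the function values that the hypotheses allow.

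We have not shown that this rate is optimal for $1<\gamma<2$, and we make no claim of optimality for the distance estimate. The example also leaves open whether a bounded feasible descent sequence must converge when $\gamma\ge2$.
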